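\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{microtype}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{fact}{Fact}

\newcommand{\Ra}{\Rightarrow}
\newcommand{\R}{\mathrm{R}}
\newcommand{\NR}{\mathrm{noisyR}}
\newcommand{\Gap}{\mathrm{Gap}}
\newcommand{\IP}{\mathrm{IP}}
\newcommand{\OR}{\mathrm{OR}}
\newcommand{\E}{\mathbf{E}}

\begin{document}
\title{Stable Marriage Needs Superlinear Communication Even When the Women's Preferences Are Public}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We prove lower bounds for the stable marriage problem when the women's preference lists are public and each man's list is known only to his own process. In this setting a stable matching of $n$ men and $n$ women can be certified with $O(n\log n)$ bits. We show that finding one is polynomially harder. There is a (very small) absolute constant $c>0$ such that, when the men are divided between two players, every bounded-error randomized protocol exchanges $\Omega(n^{1+c})$ bits in the worst case, however many rounds it uses. Earlier quadratic lower bounds require the women's lists to be private. Our bound separates stable marriage from the two problems with which Garg's lattice-linear predicate (LLP) method unifies it: shortest paths and market clearing prices have two-player protocols with $O(n\log^2 n)$ bits for polynomially bounded integer data. With one constraint that compares the regrets of two men, the lower bound rises to $\Omega(n^2)$. Hence the $n^2$ advancement steps of the LLP algorithm for constrained stable marriage are optimal, up to a logarithmic factor, among algorithms in this setting that publish $O(\log n)$ bits per step.
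\end{abstract}

\section{Introduction}
We study how far the lattice-linear predicate ($LLP$) method of Garg \cite{garg} can be accelerated. The method treats stable marriage \cite{gs}, shortest paths and market clearing prices as a single problem: processes advance their own components of a global state until the state is feasible. It has since been applied to marriage with ties and to minimum cuts \cite{ties,cuts}. The number of advancement steps is bounded by the height of the lattice, which is $n^2$ for stable marriage, and Garg asks whether lattice properties can be used to go faster. The output has only $n$ components. Could a better lattice, or a better advancement function, reach it in nearly $n$ steps?

The question needs a limit on what a process knows, since a process that knows the whole input can jump to the answer. As in \cite{garg}, we have one process for each man. We let it know that man's list and the lists of \emph{all} the women. This is also the situation in school choice with published priorities. We put no limit on local computation. We obtain the following results.

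First, finding any stable matching requires $\Omega(n^{1+c})$ bits of communication for an absolute constant $c>0$ (Theorem~\ref{thm:main}). This holds for randomized protocols with any number of rounds, even if the men are pooled into two groups with free communication inside each group. No choice of lattice, predicate or advancement function therefore gives a near-linear number of $O(\log n)$-bit steps.

Second, the three problems of \cite{garg} differ in complexity. Let the edges, or the bidders, be divided between two players, and let all numbers be polynomially bounded integers. Blikstad et al.\ \cite[Theorem 1.2]{blikstad} compute optimal assignments, and shortest paths with negative weights, using $O(n\log^2 n)$ bits. Once an optimal assignment is known, the least clearing price vector is the least solution of a system of difference constraints, which is a shortest path problem. So stable marriage is the only one of the three without a near-linear protocol.

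Third, with the single constraint that Peter has smaller regret than Paul, deciding whether a constrained stable matching exists requires $\Omega(n^2)$ bits (Theorem~\ref{thm:cons}). For the constrained problem, the height of the lattice is the right bound up to a logarithmic factor.

Quadratic lower bounds are well known when the lists of both sides are hidden. Ng and Hirschberg \cite{ng} prove one for queries, Segal \cite{segal} for nondeterministic communication, and Gonczarowski, Nisan, Ostrovsky and Rosenbaum \cite{gnor} for randomized communication, by a reduction from set disjointness. In those models it is already hard to \emph{verify} stability. In our model every man can check by himself that he is in no blocking pair, so the matching is a certificate of $O(n\log n)$ bits. Neither a nondeterministic bound nor a reduction from disjointness can then give more than $O(n\log n)$ for the unconstrained problem. We know of no earlier lower bound above that level in this model.

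The proof of the main theorem has three steps. The first step is a query problem with $b$ columns of data. Its answer is certified by one bit from each column, but finding it requires $\Omega(k)$ queries per column, where $k$ is as large as we wish. The second step solves this problem by a market in which all the bits of a column are held by the same agents. The market can be substituted into itself, and every substitution doubles the ratio of queries to agents. The third step turns queries into communication and the market into an ordinary marriage instance. Amplifying a constant gap by repeated composition and then lifting it is a standard plan (see, e.g., \cite{goos}). We use the composition theorem of \cite{bb} and the lifting theorem of \cite{cfkmp} as black boxes.

Section~\ref{sec:model} gives the model and these two theorems. Sections~\ref{sec:path}, \ref{sec:net} and~\ref{sec:smp} carry out the three steps. Section~\ref{sec:csmp} treats the constrained problem, and Section~\ref{sec:conc} lists open questions.

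\section{Communication and Query Complexity}
\label{sec:model}
An instance has $n$ men and $n$ women with complete strict lists. The \emph{regret} of a man is the rank of his wife in his list.

\begin{definition}[Public Priority Model]
The women's lists are known to two players, Alice and Bob. The men are divided between the players, and the list of a man is known only to his player. The players share random bits and must be correct with probability at least $2/3$ on every input. The cost is the worst-case number of bits exchanged.
\end{definition}

\begin{definition}[Decentralized Algorithm]
Process $P_i$ knows the list of man $i$ and the lists of all women. In each round one or more processes take an \emph{advancement step}, which appends $O(\log n)$ bits to a public record. The actions of $P_i$ depend only on what it knows, the record and random bits. When no process takes a step, every process outputs its part of the answer.
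\end{definition}

The constrained stable matching algorithm of \cite{garg} is decentralized if a step announces the woman who is proposed to. It takes at most $n^2$ steps. Alice and Bob can simulate any decentralized algorithm that takes $s$ steps with $O((s+n)\log n)$ bits, by exchanging the steps of each round and then the outputs.

For a partial Boolean function $f$, let $\R(f)$ be its randomized query complexity with error $1/3$. The composition $f\circ g$ applies $f$ to the values of $g$ on disjoint blocks of variables. It is defined when all these applications are defined.

A \emph{noisy query} names an input bit and a number $\gamma\in[0,1]$. It costs $\gamma^2$ and returns the correct value with probability $(1+\gamma)/2$, independently of other queries. The least worst-case expected cost of computing $f$ with error $1/3$ is $\NR(f)$ \cite{bb}. By repetition and truncation there is an algorithm that has error at most $1/100$ on the domain of $f$, and whose cost is $O(\NR(f))$ in every run on every input. We call such an algorithm \emph{normalized}.

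\begin{fact}[{\cite[Theorem 3]{bb}}]\label{fact:bb}
For all partial Boolean functions $f$ and $g$, we have $\R(f\circ g)=\Omega(\NR(f)\,\R(g))$, with an absolute constant.
\end{fact}

Let $\IP_\ell$ be the inner product modulo $2$ of $\ell$ bits of Alice and $\ell$ bits of Bob.

\begin{fact}[{\cite[Theorem 1.2]{cfkmp}}]\label{fact:lift}
Let $f$ be a partial Boolean function of $m$ bits, and let $\ell$ be at least a sufficiently large constant times $\log m$. The randomized communication complexity of $f\circ\IP_\ell$ is $\Omega((\R(f)-O(1))\,\ell)$.
\end{fact}

The function $\Gap_M$ of $M$ bits equals $1$ if at least $M/2+\sqrt M$ bits are $1$, and equals $0$ if at most $M/2-\sqrt M$ bits are $1$. The next lemma also follows from \cite{full}; we give a direct proof.

\begin{lemma}\label{lem:gap}
For $M\ge256$, $\NR(\Gap_M)=\Omega(M)$.
\end{lemma}
\begin{proof}
Take a normalized algorithm of cost $C$, and write bits as $\pm1$. Let $Q_\theta$ be the law of its transcript when the bits are independent with mean $\theta$. Under $Q_0$ the bits stay independent given the transcript. Their conditional means $\beta_i$ are martingales that start at $0$. A query changes one $\beta_i$, with conditional variance $\gamma^2(1-\beta_i^2)^2/(1-\gamma^2\beta_i^2)\le\gamma^2$. Thus $\E\sum_i\beta_i^2\le C$ at the end.

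The density of $Q_\theta$ with respect to $Q_0$ is $\prod_i(1+\theta\beta_i)$. Let $\epsilon=8/\sqrt M$. Since $-\ln(1+y)\le -y+y^2$ for $|y|\le1/2$, the divergence $D(Q_0\|Q_{\pm\epsilon})$ is at most $\epsilon^2C$. By Chebyshev's inequality, $\Gap_M$ equals $1$ for $\theta=\epsilon$, and $0$ for $\theta=-\epsilon$, with probability at least $35/36$. So $Q_\epsilon$ and $Q_{-\epsilon}$ have statistical distance at least $1/2$, and Pinsker's inequality gives $C=\Omega(M)$.
\end{proof}

\section{The Centered Path Problem}
\label{sec:path}
The input consists of bits $\xi_j(t)$, one for each \emph{column} $j\in\{1,\dots,b\}$ and each integer $t\in[-b,b]$.

\begin{definition}[Centered Path]
A \emph{centered path} is a sequence of integers $x_0,\dots,x_b$ in $[-b,b]$ such that $x_j=x_{j-1}+\xi_j(x_{j-1})$ for all $j$, and $x_0+x_b=0$. The function $F_b$ is defined on inputs that have a centered path, and its value is $x_0 \bmod 2$.
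\end{definition}

Every map $t\mapsto t+\xi_j(t)$ is nondecreasing, so a larger $x_0$ gives a larger $x_0+x_b$. Hence the centered path is unique. It satisfies $0\le x_b=-x_0\le b/2$. For example, $F_b=0$ if all bits are $0$. If two columns are filled with ones and the rest with zeros, then $x_0=-1$ and $F_b=1$.

A proposed value of $x_0$ can be checked in one pass over the columns. We now show that no constant number of passes suffices to compute $F_b$. The hard input has random shifts at $k$ scales, and the shifts at each scale determine where the next finer scale must be read.

\begin{lemma}\label{lem:path}
For every $k\ge1$ there is a $b\ge4$ such that $\NR(F_b)=\Omega(kb)$, with an absolute constant.
\end{lemma}
\begin{proof}
Let $K=10^4k$ and define
\[ m_k=K^3,\qquad W_i=Km_i^2,\qquad m_{i-1}=K^3W_i^2 . \]
Let $b=W_1$ and $\rho_i=m_i/b$. Note that $\sum_{l\ge i}m_l\le2m_i$.

\emph{The distribution.} For each scale $i\le k$ and column $j$, cut the real line into \emph{boxes} of length $W_i$ with a uniformly random offset, and mark each box with probability $\rho_i$. All choices are independent. Put $\xi_j(t)=1$ iff $t$ lies in a marked box of column $j$ at some scale.

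Define sequences $y^0,\dots,y^k$, indexed by $j=0,\dots,b$, as follows. Let $y^0=0$. Let $e_{ij}\in\{0,1\}$ be the mark of the scale-$i$ box of column $j$ that contains $y^{i-1}_{j-1}$, and let
\[ y^i_j=y^{i-1}_j+\tfrac12\Big(\sum_{l\le j}e_{il}-\sum_{l>j}e_{il}\Big). \]
The sequence $y^{i-1}$ depends only on scales $1,\dots,i-1$. So the $e_{ij}$ are independent, with means $\rho_i$. Put $S_i=\sum_je_{ij}$ and $S=\sum_iS_i$. Then $y^k_0=-S/2$, $y^k_b=S/2$ and $y^k_j-y^k_{j-1}=\sum_ie_{ij}$.

Let $\Gamma$ be the event that, for all $i$ and $j$,
\begin{itemize}
\item[(a)] $S_i\le2m_i$;
\item[(b)] at most one of $e_{1j},\dots,e_{kj}$ is $1$;
\item[(c)] every scale-$i$ box of column $j$ that comes within $2m_i$ of $y^{i-1}_{j-1}$ has mark $e_{ij}$.
\end{itemize}
Condition (a) fails with probability at most $\sum_i1/m_i$ by Chebyshev's inequality. Condition (b) fails with probability at most $b(\sum_i\rho_i)^2/2\le2/K$. For (c) to fail at $(i,j)$, a box boundary must fall in an interval of length $4m_i$ and one of the two adjacent boxes must be marked. This has probability at most $(4m_i/W_i)\,2\rho_i=8/(Kb)$. Thus $\Pr[\neg\Gamma]\le11k/K$.

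By (a), $|y^k_j-y^{i-1}_j|\le2m_i$. Hence, if $\Gamma$ holds and $S$ is even, then $y^k$ is the centered path and $F_b=S/2\bmod2$.

Define the \emph{tubes}
\[ T_i=\{(j,t): |t-y^{i-1}_{j-1}|\le W_i\}. \]
Under (a) we have $T_1\supseteq\dots\supseteq T_k$, because $m_i+W_{i+1}\le W_i$. Take a normalized algorithm. Fix its internal randomness so that, with probability at least $99/100$, it is correct or the input is outside the domain. A moment of the execution is \emph{$i$-early} if less than $b/8$ has been spent so far on queries in $T_i$. A query is \emph{$i$-early} if it lies in $T_i$ and is made at an $i$-early moment.

\emph{At $i$-early moments, scale $i$ is still uncertain.} Fix $i$. Condition on all offsets and on all marks other than $e_{i1},\dots,e_{ib}$. Each input bit is now either fixed or equal to one $e_{ij}$, and the bits of the second kind lie in $T_i$. Given the transcript, the $e_{ij}$ remain independent. The odds of $e_{ij}=1$ are $\Lambda_j\rho_i/(1-\rho_i)$, where $\Lambda_j$ is the likelihood ratio of the answers about $e_{ij}$. Let $V$ be the sum of the conditional variances of $e_{i1},\dots,e_{ib}$.

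Call column $j$ \emph{bad} if $\Lambda_j$ leaves $[1/K,K]$ while at most $1/4$ has been spent on $e_{ij}$. Until then the queries to $e_{ij}$ have $\gamma\le1/2$. Given the true value of $e_{ij}$, the likelihood ratio of the false value to the true one is a martingale. A query multiplies its reciprocal by a factor of mean $1+4\gamma^2/(1-\gamma^2)\le e^{6\gamma^2}$. By the maximal inequality for nonnegative supermartingales, column $j$ is bad with probability at most $(1+e^{3/2})/K\le6/K$. So, except with probability $24/K$, at most $b/4$ columns are bad.

At an $i$-early moment, more than $1/4$ has been spent on fewer than $b/2$ of the $e_{ij}$. That leaves at least $b/4$ columns with odds in $[\rho_i/K,1]$, each of variance at least $\rho_i/(4K)$. Thus, except with probability $24/K$,
\begin{equation}\label{eq:var}
V\ge m_i/(16K)
\end{equation}
at all $i$-early moments.

For any signed sum $Z=\sum_j\pm e_{ij}$, independence gives $|\E\, e^{\mathrm{i}\theta Z}|\le e^{-V(1-\cos\theta)}$ under the conditional law. By Fourier inversion, $Z$ takes each value with probability at most $V^{-1/2}$. Likewise, it takes each residue modulo $4$ with probability at least $(1-3e^{-V})/4$.

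\emph{Early queries miss the next tube.} Let $i<k$. The next query lies in $T_{i+1}$ only if a certain signed sum $Z$ lies in a known interval of length $4W_{i+1}$. At a moment when (\ref{eq:var}) holds, this has conditional probability at most $5W_{i+1}/\sqrt V\le20/K$. The $i$-early queries cost at most $b/8+1\le b/4$ in total. So those that are made while (\ref{eq:var}) holds and lie in $T_{i+1}$ have expected cost at most $5b/K$. By Markov's inequality, except with probability $(80+24)/K$, the $i$-early queries in $T_{i+1}$ cost at most $b/16$.

\emph{The last tube must be read.} Let $q$ be the probability of halting at a $k$-early moment. If (\ref{eq:var}) holds for $i=k$ at that moment, then with conditional probability at least $1/5$ the sum $S$ is even and $S/2\bmod2$ differs from the output. Hence
\[ (q-24/K)/5-11k/K\le1/100, \]
which gives $q<1/10$.

The failure probabilities above sum to less than $1$. So there is a run in which $\Gamma$ holds, at least $b/8$ is spent in $T_k$, and for every $i<k$ the $i$-early queries in $T_{i+1}$ cost at most $b/16$. Since the tubes are nested, the $i$-early queries of this run cost at least $b/8$. At least $b/16$ is therefore spent in each of the disjoint sets $T_1\setminus T_2,\dots,T_{k-1}\setminus T_k$ and $T_k$. The run costs at least $kb/16$.
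\end{proof}

For $b$ as in Lemma~\ref{lem:path}, let
\[ M=16b^2,\qquad f=F_b\circ\Gap_M,\qquad P=2bM . \]
Two applications of Fact~\ref{fact:bb}, with Lemmas~\ref{lem:gap} and~\ref{lem:path}, give $\R(f\circ g)=\Omega(kbM\,\R(g))$. We now fix $k$ so large that
\begin{equation}\label{eq:gain}
\R(f\circ g)\ge2P\cdot\R(g)\quad\text{for every } g.
\end{equation}
From here on $b$, $M$ and $P$ are constants.

\section{Networks and Switches}
\label{sec:net}
By (\ref{eq:gain}), composing with $f$ multiplies the query complexity by at least $2P$. We now show that it multiplies the number of input-dependent agents by only $P$. It is convenient to work first with an abstraction in which nodes stand for women and links stand for men.

A \emph{network} is a directed multigraph with two terminal nodes. A \emph{state} gives each node $w$ an integer \emph{level} $p(w)$, and each link a \emph{flow} $\phi\in\{0,1\}$. A link from $u$ to $v$ is of one of two kinds.

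A \emph{fixed link} is given by a nondecreasing function $g$ with positive integer values. The domain of $g$ is a finite set of positive integers, no two of them consecutive. For every $s$ in the domain we require
\begin{equation}\label{eq:link}
\begin{aligned}
p(u)\ge s\ \wedge\ p(v)<g(s)&\ \Ra\ \phi=1,\\
p(u)\le s\ \wedge\ p(v)>g(s)&\ \Ra\ \phi=0.
\end{aligned}
\end{equation}
A \emph{basic switch} of length $J$ is given by a string $z\in\{0,1\}^J$. For $1\le r\le J$ we require
\begin{equation}\label{eq:switch}
\begin{aligned}
z_r=1\ \wedge\ p(u)\ge2r\ge p(v)&\ \Ra\ \phi=1,\\
z_r=0\ \wedge\ p(u)\le2r\le p(v)&\ \Ra\ \phi=0.
\end{aligned}
\end{equation}
We call $z_r$ the \emph{bit at level $2r$}. A state is \emph{valid} if all these requirements hold and flow is conserved at every node other than the terminals.

\begin{definition}[Switch]
A network with terminals $u$ and $v$ is a \emph{switch for $z$} if, in every valid state, the net flow $\phi$ from $u$ to $v$ is $0$ or $1$ and satisfies (\ref{eq:switch}).
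\end{definition}

A switch remains a switch when one of its basic switches is replaced by any switch for the same string.

\begin{lemma}\label{lem:switch}
For all $y^1,\dots,y^J$ in the domain of $f$, there is a switch for $(f(y^1),\dots,f(y^J))$ with $P$ basic switches, each of length $13MJ$. It has $O(1)$ nodes and fixed links, all its numbers are $O(J)$, and every node has an outgoing link. Each bit of a basic switch is a prescribed constant or a prescribed bit of some $y^r$. Nothing else depends on the $y^r$.
\end{lemma}
\begin{proof}
For $1\le r\le J$ and $|t|\le M$, let $\lambda(r,t)=6(3Mr+t)$. The input $y^r$ encodes each bit $\xi^r_j(t)$ of an input of $F_b$ by $M$ bits. At least $M/2+4b$ of these are equal to $\xi^r_j(t)$.

A \emph{frame} on a node $a$ has new nodes $w_0,\dots,w_b$ and $w'_1,\dots,w'_b$. They lie on the cycle
\[ a\to w_0\to w'_1\to w_1\to\dots\to w'_b\to w_b\to a, \]
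in which every arrow consists of $M$ parallel links, numbered $i=1,\dots,M$.
\begin{itemize}
\item From $a$ to $w_0$, link $i$ is fixed, with $g(2r)=\lambda(r,\sigma_i)$, where $\sigma_i=\lfloor(M/2+2-i)/4\rfloor$.
\item From $w_{j-1}$ to $w'_j$, link $i$ is a basic switch. For $|t|\le b$, its bit at level $\lambda(r,t)$ is the $i$th bit of the encoding of $\xi^r_j(t)$, and its bit at level $\lambda(r,t)-2$ is $1$. All other bits are $0$, including the one at level $\lambda(r,t)+2$.
\item From $w'_j$ to $w_j$, every link is fixed, with $g(\lambda(r,t)-1)=\lambda(r,t)$ and $g(\lambda(r,t)+1)=\lambda(r,t+1)$ for $|t|\le b$.
\item From $w_b$ to $a$, link $i$ is fixed, with $g(\lambda(r,\tau_i))=2r-1$ and $g(\lambda(r,\tau_i+1))=2r+1$, where $\tau_i=\lfloor(M/2-i)/4\rfloor$.
\end{itemize}
The network consists of a frame on $u$, a frame on $v$, and one \emph{middle link} from the node $w_0$ of the first frame to the node $w_0$ of the second. The middle link is fixed, with $g(\lambda(r,t))=\lambda(r,t)+1$ for odd $t$ and $g(\lambda(r,t))=\lambda(r,t)-1$ for even $t$. There are $2bM=P$ basic switches. By conservation, the net flow from $u$ to $v$ is the flow $\phi$ on the middle link.

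Fix a valid state, an index $r$ and one of the frames, and write $\lambda(t)$ for $\lambda(r,t)$. Let $x_0,\dots,x_b$ be the centered path of $\xi^r$. We claim that
\begin{equation}\label{eq:frame}
\begin{aligned}
p(a)\ge2r&\ \Ra\ p(w_0)\ge\lambda(x_0),\\
p(a)\le2r&\ \Ra\ p(w_0)\le\lambda(x_0).
\end{aligned}
\end{equation}
All arrows of the cycle except the first carry the same total flow $\Phi$. The first carries a flow $A$ with $|A-\Phi|\le1$.

Consider column $j$, and let $t=x_{j-1}$. Suppose that $\Phi<M/2+4b$ and $p(w_{j-1})\ge\lambda(t)$. The bits at level $\lambda(t)-2$ force $p(w'_j)\ge\lambda(t)-1$, since otherwise all $M$ switches would carry flow. If $\xi^r_j(t)=1$, the bits at level $\lambda(t)$ force $p(w'_j)\ge\lambda(t)+1$, since otherwise at least $M/2+4b$ switches would carry flow. Some link from $w'_j$ to $w_j$ has flow $0$, so (\ref{eq:link}) gives $p(w_j)\ge\lambda(x_j)$.

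Symmetrically, suppose that $\Phi>M/2-4b$ and $p(w_{j-1})\le\lambda(t)$. The bits at level $\lambda(t)+2$ force $p(w'_j)\le\lambda(t)+1$. If $\xi^r_j(t)=0$, the bits at level $\lambda(t)$ force $p(w'_j)\le\lambda(t)-1$. Some link from $w'_j$ to $w_j$ has flow $1$, so $p(w_j)\le\lambda(x_j)$.

Put $\Phi^*=M/2-4x_0=M/2+4x_b$, which lies in $[M/2,M/2+2b]$. Exactly $\Phi^*+2$ indices have $\sigma_i\ge x_0$, exactly $\Phi^*-2$ have $\sigma_i>x_0$, and exactly $\Phi^*$ have $\tau_i<x_b$.

Suppose that $p(a)\ge2r$ and $p(w_0)<\lambda(x_0)$. Then $A\ge\Phi^*+2$, so $\Phi>\Phi^*$. Going through the columns gives $p(w_b)\le\lambda(x_b)$. In the last arrow, the links with $\tau_i\ge x_b$ then carry no flow. So $\Phi\le\Phi^*$, a contradiction.

Suppose that $p(a)\le2r$ and $p(w_0)>\lambda(x_0)$. Then $A\le\Phi^*-2$, so $\Phi<\Phi^*$. Going through the columns gives $p(w_b)\ge\lambda(x_b)$. In the last arrow, the links with $\tau_i<x_b$ then carry flow. So $\Phi\ge\Phi^*$, a contradiction. This proves (\ref{eq:frame}).

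If $x_0$ is odd and $p(u)\ge2r\ge p(v)$, then by (\ref{eq:frame}) the tail of the middle link has level at least $\lambda(x_0)$ and its head has level at most $\lambda(x_0)$. So $\phi=1$ by (\ref{eq:link}). If $x_0$ is even and $p(u)\le2r\le p(v)$, the inequalities are reversed and $\phi=0$.
\end{proof}

Let $f^d$ be the $d$-fold composition of $f$. Start with a basic switch of length $1$, and apply Lemma~\ref{lem:switch} to all basic switches $d$ times in succession. A constant bit is written as the value of $f$ on a fixed input. The result is a switch $\mathcal N_d$ for the single bit $f^d(y)$. It has $P^d$ basic switches, whose bits are constants or bits of $y$. Its size and all its numbers are $2^{O(d)}$.

\section{Unconstrained Stable Matching Problem}
\label{sec:smp}
We pass from networks to marriage instances through markets in which a pair can be matched on several different terms, as in \cite{ck}.

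\begin{definition}[Market]
A \emph{market} is a bipartite multigraph on men and women, whose edges are called \emph{contracts}. Every agent strictly ranks his or her contracts, and every woman has a number of \emph{seats}. A \emph{matching} gives each man at most one contract and each woman at most one per seat. Another contract \emph{blocks} the matching if its man is unmatched or prefers it, and its woman has a free seat or holds a contract that she ranks lower. A matching with no blocking contract is \emph{stable}.
\end{definition}

The Gale--Shapley algorithm finds a stable matching in every market. We describe a woman's ranking by \emph{scores}. She prefers higher scores and breaks ties in a fixed order. We write $(w,s)$ for a contract with woman $w$ of score $s$.

We turn $\mathcal N_d$, with terminals $u^*$ and $v^*$, into a market. Every node becomes a woman with one seat for each outgoing link, and $v^*$ gets one more seat. A link from $u$ to $v$ becomes a man with the following list.
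\begin{itemize}
\item A fixed link lists $(v,g(s))$ and then $(u,s+1)$, for each $s$ in the domain of $g$ in increasing order.
\item A basic switch lists the pair $(u,2r+1)$, $(v,2r+1)$, for each $r$ in increasing order. The contract with $v$ comes first in the pair iff $z_r=1$.
\end{itemize}
Let $T$ be the largest score so far and $\nu$ the number of nodes. To each of these lists we add the pairs $(u,s),(v,s)$ for $s=-\nu,\dots,-1$ at the front, and for $s=T+1,\dots,T+\nu+1$ at the back. (Kavitha \cite{kavitha} uses such extra levels to force a maximum matching.) Finally we add two men $m_u$ and $m_v$, whose only contracts are $(u^*,2)$ and $(v^*,2)$ respectively.

\begin{lemma}\label{lem:market}
In every stable matching of this market all links are matched, and $m_u$ is matched iff $f^d(y)=1$.
\end{lemma}
\begin{proof}
Let $p(w)$ be the lowest score held by $w$, or $-\infty$ if she has a free seat. By stability, if a man prefers $(w,s)$ to his assignment, then $p(w)\ge s$.

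Suppose that a link is unmatched. Both its ends have level $T+\nu+1$, so some $s\in\{T+1,\dots,T+\nu\}$ is not the level of any node. Let $U=\{w:p(w)>s\}$. A man seated in $U$ is a link who prefers the contract of score $s$ at his other end, so that end is also in $U$. All seats of $U$ are filled. Counting the unmatched link, $U$ spans more links than it has seats. This is impossible, because every link contributes a seat at its tail.

Suppose that a woman has a free seat. Some $s\in\{-\nu,\dots,-1\}$ is not a level; let $U=\{w:p(w)<s\}$. A link with an end in $U$ holds a contract of score at most $s$, so he is seated in $U$. If $v^*\in U$, then $m_v$ is also seated in $U$. These men fill all seats of $U$, a contradiction.

Give a link flow $1$ if he is seated at his head, and $0$ otherwise. All seats are filled, so flow is conserved away from the terminals. Consider a fixed link. If he sits at $u$ and $p(u)\ge s$, then he prefers $(v,g(s))$, so $p(v)\ge g(s)$. If he sits at $v$ and $p(u)\le s$, then his contract precedes $(u,s+1)$, so $p(v)\le g(s)$. This is (\ref{eq:link}). If a basic switch with $z_r=1$ sits at $u$ and $p(u)\ge2r$, then he prefers $(v,2r+1)$, so $p(v)>2r$. The case $z_r=0$ is symmetric. Hence the state is valid.

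Let $\phi$ be the net flow from $u^*$ to $v^*$. If $\phi=1$, counting seats shows that $m_u$ is matched and $m_v$ is not. Then $p(u^*)\le2\le p(v^*)$, and (\ref{eq:switch}) excludes $f^d(y)=0$. If $\phi=0$, then $m_v$ is matched and $m_u$ is not. Then $p(u^*)\ge2\ge p(v^*)$, and (\ref{eq:switch}) excludes $f^d(y)=1$.
\end{proof}

Parallel contracts can be removed in the manner of Cechl\'arov\'a and Fleiner \cite{cf}. To \emph{split} a contract $e$ between $m$ and $w$, add two men and two one-seat women with the lists
\[
\begin{array}{ll}
m_e: w_e,\ w,\ w'_e\qquad & w_e: m'_e,\ m,\ m_e\\
m'_e: w'_e,\ w_e & w'_e: m_e,\ m'_e .
\end{array}
\]
Put $w_e$ in place of $e$ in the list of $m$, and $m_e$ in place of $e$ in the list of $w$. A matching that $e$ does not block extends as follows.
\begin{itemize}
\item If $e$ is used, take $mw_e$, $m_ew$ and $m'_ew'_e$.
\item If $m$ holds a better contract, take $m_ew_e$ and $m'_ew'_e$.
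\item Otherwise $w$ is filled with better contracts; take $m_ew'_e$ and $m'_ew_e$.
\end{itemize}
In each case all four new agents are matched and no new contract blocks.

Splitting every contract separately would create more agents than there are input bits, and the lower bound would be lost. We avoid this by replacing each basic switch with a group of agents that is reused for all of its bits.

\begin{definition}[Simulation]
A \emph{gadget} is a market of men and one-seat women, together with \emph{ports}, which are contracts between its men and outside women. It \emph{simulates} a man whose list consists of the ports $e_1,e_2,\dots$ if for every $r$ it has a matching with the following properties. All its agents are matched, $e_r$ is the only port used, no internal contract blocks, and no man prefers a port $e_{r'}$ with $r'>r$ to his contract.
\end{definition}

Suppose that a man is matched in a stable matching, and replace him by a gadget that simulates him. The matching extends to a stable matching of the new market. Indeed, the only ports that could block are contracts that the man preferred to his own, and their women do not want them.

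\begin{lemma}\label{lem:gadget}
Let $h=\OR_N\circ\IP_\ell$, where $\ell$ is a power of two. Let a man's list consist of $J$ consecutive pairs, where $h(x^r,y^r)$ determines the order within pair $r$. If $N\ge c_0J\ell^2$ for a suitable absolute constant $c_0$, then he is simulated by a gadget with $O(N\ell^4)$ agents and no parallel internal contracts. Its contracts and its women's rankings are independent of the input. The list of each man depends only on the $x^r$ or only on the $y^r$.
\end{lemma}
\begin{proof}
Let $q=2\ell$. We first find nondecreasing maps $g_1,\dots,g_L$ of $\{0,\dots,q\}$, with $N\le L=O(N\ell^2)$. Each fixes $q$ and depends on at most one input bit, and applied in order they take $0$ to $q\cdot h(x,y)$. This is the usual simulation of a formula by an order-preserving branching program (cf.\ \cite{blms}).

The function $h$ has a formula over literals of size $O(N\ell^2)$, with at most $\log_2q$ binary AND gates on any path. Given a subformula and an interval $[\alpha,\beta]$, we build maps that move only points of $[\alpha,\beta)$ and keep them in $[\alpha,\beta]$. Together they take $\alpha$ to $\beta$ if the subformula is true, and to $\alpha$ otherwise.
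\begin{itemize}
\item A literal sends the whole interval to $\beta$ if it is true, and is the identity if it is false.
\item An OR concatenates the programs of its arguments.
\item An AND runs its first argument on the lower half of the interval and its second on the upper half. It then sends $[\alpha,\beta)$ to $\alpha$.
\end{itemize}

Next we treat a single pair $\{\pi_0,\pi_1\}$, in which $\pi_1$ comes first iff $h(x,y)=1$. Take a path of agents
\[ m_0,\ w_0,\ m_1,\ w_1,\ \dots,\ w_L,\ m_{L+1}. \]
For $1\le i\le L$ and $0\le s,t\le q$, man $m_i$ has a contract $a_s$ with $w_{i-1}$ of score $s+\frac12$, and a contract $c_{s,t}$ with $w_i$ of score $t$. Ties are broken in favor of larger $s$. His list is
\[ c_{0,g_i(0)},\ a_0,\ c_{1,g_i(1)},\ a_1,\ \dots,\ c_{q,g_i(q)},\ a_q, \]
followed by his remaining contracts. The two end men have the lists
\begin{align*}
m_0&:\ (w_0,0),\ \pi_0,\ (w_0,q),\\
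m_{L+1}&:\ (w_L,\tfrac12),\ \pi_1,\ (w_L,q+\tfrac12).
\end{align*}
For $s_0\in\{0,q\}$ put $s_i=g_i(s_{i-1})$, so that $s_L\in\{0,q\}$. We use two kinds of matchings.

The \emph{left} matching has $s_0=0$. Man $m_0$ holds $\pi_0$, and each $w_i$ holds her contract of score $s_i+\frac12$ with $m_{i+1}$.

A \emph{right} matching requires $s_L=q$. Man $m_0$ holds $(w_0,s_0)$, man $m_i$ holds $c_{s_{i-1},s_i}$ for $1\le i\le L$, and $m_{L+1}$ holds $\pi_1$.

In both kinds, since the $g_i$ are nondecreasing, every internal contract that a man prefers to his own is ranked by its woman below the one she holds. If $h=1$, use the right matching with $s_0=0$ for $\pi_1$; there $m_0$ does not prefer $\pi_0$. Use the left matching for $\pi_0$. If $h=0$, use the left matching for $\pi_0$; there $m_{L+1}$ does not prefer $\pi_1$. Use the right matching with $s_0=q$ for $\pi_1$. So the path simulates the pair, and it still does after all internal contracts are split.

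Let $H$ be the split gadget. It has $N'$ women and $N'+1$ men, where $N\le N'=O(N\ell^4)$. Group $m_i$ with $w_i$ (for $i\le L$) and with the agents that split the contracts of $m_i$. Each group has $O(\ell^2)$ agents, all groups but the last have equally many men and women, and contracts join equal or adjacent groups. Number the men and the women separately, group by group. The numbers at the two ends of a contract then differ by at most some $B=O(\ell^2)$.

For $J$ pairs, superimpose $J$ copies of $H$ on the same agents. Copy $r$ uses the input $(x^r,y^r)$ and the ports of pair $r$, and its women are shifted by $r(2B+1)$ modulo $N'$. For large $c_0$ we have $J(2B+1)\le N'$, so no two internal contracts are parallel. Men prefer contracts of earlier copies, and women prefer contracts of later copies. For a port of pair $r$, take the corresponding matching of copy $r$. No woman wants a contract of an earlier copy, and no man wants a contract or port of a later copy. Hence the whole list is simulated. A man has the same role in every copy, so his list depends on the input of at most one player.
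\end{proof}

\begin{theorem}\label{thm:main}
There is a constant $c>0$ such that finding a stable matching of $n$ men and $n$ women in the public priority model requires $\Omega(n^{1+c})$ bits.
\end{theorem}
\begin{proof}
The market of Lemma~\ref{lem:market} has at most $C^d$ contracts and seats, for some integer constant $C\ge2$. Let $N=C^{2d}$. The function $f^d\circ\OR_N$ has $2^{O(d)}$ variables, so Fact~\ref{fact:lift} applies with a power of two $\ell=\Theta(d)$. By (\ref{eq:gain}) and $\R(\OR_N)=\Omega(N)$, computing $f^d\circ\OR_N\circ\IP_\ell$ requires $\Omega(2^dP^dN)$ bits of communication.

Given an input of this function, form the market of $\mathcal N_d$. Each bit of a basic switch is now a value of $h=\OR_N\circ\IP_\ell$. Constant bits, and pairs whose order is fixed, are values of $h$ on fixed inputs. For large $d$ we may therefore replace every basic switch by the gadget of Lemma~\ref{lem:gadget}. Then split the at most $C^d$ contracts of the women who come from nodes of $\mathcal N_d$. Finally, replace each of these women by one copy per seat, with the same ranking, and let the men list the copies consecutively.

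The result is a marriage instance with incomplete lists and at most $n_d=c_1d^4P^dN$ agents, for a constant $c_1$. The women's lists are fixed, and each man's list is known to one of the players. A stable matching of the original market extends through all three operations; in the last one, a woman gives her copies to her partners in her order of preference. All stable matchings of a marriage instance match the same men \cite{gi}. By Lemma~\ref{lem:market}, in each of them $m_u$ is matched iff the function has value $1$.

Given $n$, choose the largest $d$ with $n_d\le n$. Add agents until each side has $n$, and complete all lists by appending the missing names in a fixed order. If we delete from a stable matching of the completed instance the couples that were not contracts before, we get a stable matching of the incomplete instance. So any stable matching reveals the value of the function. Since $n=O(n_d)$ and $d=\Theta(\log n)$, the cost is $\Omega(2^dn/d^4)=\Omega(n^{1+c})$ for some $c>0$.
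\end{proof}

\section{Constrained Stable Matching Problem}
\label{sec:csmp}
We now add one regret comparison, the first example of a constraint in \cite{garg}. A constrained stable matching still has a short certificate, but its absence need not, and a direct reduction is possible.

\begin{theorem}\label{thm:cons}
In the public priority model, deciding whether some stable matching gives Peter a smaller regret than Paul requires $\Omega(n^2)$ bits.
\end{theorem}
\begin{proof}
A \emph{block} has equally many men and women. Each man lists all women of the block, at positions $0,1,\dots$, and each woman occurs exactly once at each position. She prefers men who list her at larger positions. A stable matching of a block has the following property.

$(*)$ If a woman is married at position at least $s$, then so is the man who lists her at position $s$.

This is clear if she is married at position $s$. Otherwise, map each man who is married at a position greater than $s$ to the woman at his position $s$. By stability, that woman is also married at a position greater than $s$. The map is an injection between two sets of equal size, so it is onto, which proves $(*)$.

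We use three blocks, with indices modulo $N$. In blocks $X$ and $Z$, man $i$ lists woman $i+r$ at position $r$. By stability and $(*)$, if man $i$ is married at position at least $r$, then so is man $i-1$. So all couples in such a block have the same position. Block $Y$ has men $a_i,b_i$ and women $\alpha_i,\beta_i$. At positions $2r$ and $2r+1$, man $a_i$ lists $\alpha_{i+r},\beta_{i+r}$, and man $b_i$ lists $\beta_{i+r},\alpha_{i+r}$.

Alice holds the men of $X$ and bits $x_{ri}$, and Bob holds the other men and bits $y_{ri}$, for $1\le r,i\le N-1$.
\begin{itemize}
\item Woman $\beta_{i+r}$ ranks man $i$ of $X$ between positions $2r$ and $2r+1$. If $x_{ri}=1$, he inserts her just before his position $r$.
\item Woman $i+r$ of $Z$ ranks $a_i$ between positions $r-1$ and $r$. If $y_{ri}=1$, he inserts her just before his position $2r+1$.
\end{itemize}
Positions keep their original numbers, and all other names go at the ends of the lists. Peter is man $0$ of $Z$ and Paul is man $0$ of $X$. Neither of them inserts anyone.

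Every man is the first choice of the woman at the last position of his block, so in a stable matching he does no worse than her. Hence the men of $Z$ marry all the women of $Z$. The men of $Y$ then marry within $Y$, and those of $X$ within $X$.

Suppose that the constraint holds. Then $X$ is married at some position $r\ge1$, and $Z$ at a smaller position. Assume that $x_{ri}=y_{ri}=1$ for some $i$. By stability, $\beta_{i+r}$ is married at position at least $2r+1$, and by $(*)$ so is $a_i$. By stability again, woman $i+r$ of $Z$ is married at position at least $r$, a contradiction.

Conversely, suppose that for some $r$ no $i$ has $x_{ri}=y_{ri}=1$. Marry $X$ at position $r$ and $Z$ at position $r-1$. Marry $a_i$ and $b_i$ at position $2r+1$ if $x_{ri}=1$, and at position $2r$ otherwise. No pair inside a block is blocking. A woman inserted for an index smaller than $r$ prefers her husband, and so does $\beta_{i+r}$ when $x_{ri}=1$. No man prefers any other inserted woman to his wife. So the matching is stable and satisfies the constraint.

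Thus the answer is no iff $\bigwedge_r\bigvee_i(x_{ri}\wedge y_{ri})$ holds. This function has randomized communication complexity $\Omega(N^2)$ \cite{jks}. The instance has $4N$ men. Other sizes are obtained by adding couples who rank each other first.
\end{proof}

The simulation in Section~\ref{sec:model} now gives the following bounds.

\begin{corollary}
In the worst case, every bounded-error decentralized algorithm takes $\Omega(n^{1+c}/\log n)$ advancement steps for the stable matching problem, and $\Omega(n^2/\log n)$ steps for the stable matching problem with one regret comparison.
\end{corollary}

\section{Conclusions and Future Work}
\label{sec:conc}
When each process knows only its own man's list and the women's lists, the number of steps of the $LLP$ algorithm for constrained stable matching can be reduced by at most a logarithmic factor. Without constraints, it cannot be made near-linear. These bounds concern communication, and they do not limit the parallel time of algorithms in which every processor can read all the lists.

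Our constant $c$ is very small, because $b$ is doubly exponential in $k$. What is the true exponent, between $1+c$ and $2$? Is there a protocol with $n^{2-\epsilon}$ bits when the women's lists are public? Does a superlinear bound hold for finding the least consistent global state that contains a given event, when each of $n$ processes has $n$ events and knows only their direct predecessors in a partial order?

\end{document}
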